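\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spark}{spark}

\title{A Short Proof of the Identifiability of\\ Complete Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complete dictionary learning asks for a factorization $M=DB$ of a rank-$r$ matrix in which $D$ has $r$ columns and every column of $B$ has at most $k<r$ non-zero entries. Cohen and Gillis gave two deterministic conditions, a uniform one and a sharper sequential one, under which this factorization is unique up to permutation and scaling. We prove both theorems at once, with their exact thresholds, from one chain of inequalities and with no auxiliary lemma. We keep the counting idea of the original proof, but apply it a single time, at the first row of $B$ that is missing from a competing factorization. Coverings by hyperplanes, the reconstruction of the atoms and the separate treatment of the first hyperplane are then unnecessary. The same argument shows that the factorization is stable under small noise, with no additional samples.
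\end{abstract}

\section{Introduction}

Since the work of Olshausen and Field~\cite{OF}, dictionary learning has become a standard way of writing data points as combinations of a few unknown atoms. The atoms can be interpreted only if the data determine them, and this property is called \emph{identifiability}.

This note concerns linearly independent atoms, with no probabilistic assumption on the coefficients. Cohen and Gillis~\cite{CG} call this model low-rank sparse component analysis (LRSCA). Their two main theorems guarantee identifiability when each hyperplane spanned by all but one of the atoms contains enough data points in general position. Our contribution is a single short proof of both theorems.

Section~\ref{sec:setting} gives the model, reviews earlier work and illustrates the argument on a small matrix. Section~\ref{sec:main} contains the theorems and their complete proof. Section~\ref{sec:compare} compares this proof with the original one, and Section~\ref{sec:conseq} gives consequences that the proof does not depend on.

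\section*{Notations}

We write $B(j,:)$ for the $j$th row of $B$, and $B(:,I)$ for the submatrix of the columns indexed by $I$. The $j$th unit vector is $e_j$, and $z(X)$ is the number of zero entries of a matrix $X$. A vector is $k$-sparse if at most $k$ of its entries are non-zero. The integer $\spark(X)$ is the size of a smallest linearly dependent set of columns of $X$, or the number of columns plus one if there is no such set. Thus $\spark(X)=r$ implies that any $r-1$ columns of $X$ are independent. Finally, $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_r(X)$ is the $r$th largest singular value of $X$.

\section{Formalism, previous results and algebraic intuition}\label{sec:setting}

\subsection{LRSCA and identifiability}

Fix integers $1\le k<r$ and a matrix $M\in\mathbb{R}^{p\times n}$ of rank $r$. A \emph{decomposition} of $M$ is a pair $(D,B)$ such that
\begin{equation}\label{eq:model}
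M=DB,\quad D\in\mathbb{R}^{p\times r},\quad B\in\mathbb{R}^{r\times n},\quad
\text{the columns of $B$ are $k$-sparse.}
\end{equation}
Both factors necessarily have rank $r$. The decomposition is \emph{essentially unique} if every decomposition $(D',B')$ of $M$ satisfies $B'=\Pi\Sigma B$ and $D=D'\Pi\Sigma$, for some permutation matrix $\Pi$ and invertible diagonal matrix $\Sigma$.

\subsection{State-of-the-art results}

Three lines of work are relevant here.

The first groups the data points by their supports. It allows overcomplete dictionaries, but its sample sizes involve binomial coefficients:
\begin{itemize}
\item $(k+1)\binom{r}{k}$ for Aharon, Elad and Bruckstein~\cite{AEB}, under a non-degeneracy assumption;
\item $k\binom{r}{k}^2$ for Hillar and Sommer~\cite{HS};
\item $r(k-1)\binom{r}{k}+r$ for Garfinkle and Hillar~\cite{GH}, who also bound the error linearly in the noise.
\end{itemize}

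The second identifies the hyperplanes spanned by the atoms and then intersects them, as in Georgiev, Theis and Cichocki~\cite{GTC}. Cohen and Gillis~\cite{CG} follow this route, counting incidences between data points and hyperplanes. They ask for about $r^2/(r-k)$ points per hyperplane, which amounts to about $r^3/(r-k)^2$ points when each point serves $r-k$ hyperplanes. Theirs is the closest work, and the only earlier proof of Theorems~\ref{thm:uniform} and~\ref{thm:seq} that we know. The later guarantee of Hu and Huang~\cite{HH} concerns a different criterion, namely volume minimization under $\ell_1$ constraints.

The third looks for the rows of $B$ in the row space of $M$. This viewpoint appears in Zibulevsky and Pearlmutter~\cite{ZP}. Spielman, Wang and Wright~\cite{SWW} use it to prove uniqueness for random $B$, by showing that the rows of $B$ are the sparsest non-zero vectors of that space.

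We take the row-space viewpoint from~\cite{SWW} and the count from~\cite{CG}. Note that the rows of $B$ need not be the sparsest vectors under the hypotheses of~\cite{CG}. For $k\ge2$, appending many copies of the column $e_1+e_2$ to $B$ preserves these hypotheses and makes $B(1,:)-B(2,:)$ sparser than both $B(1,:)$ and $B(2,:)$. We therefore count zeros in one well-chosen block of columns only.

\subsection{An example}

\begin{example}[$r=3$, $k=2$]
The following is a matrix version of the configuration in~\cite[Example~2]{CG}:
\[
M=B=\left[\begin{array}{cccc|ccc|cc}
0&0&0&0&1&1&1&1&1\\
1&1&1&1&0&0&0&1&2\\
1&2&3&4&1&2&3&0&0
\end{array}\right].
\]
A combination of the rows has at most one zero in the $j$th block, unless it is a multiple of row $j$. A competing factor $B'$ consists of three such combinations and needs a zero in each column. If $B'$ lacks row~1 (up to scaling), its first block has at most three zeros for four columns. If it has row~1 but lacks row~2, its second block has at most two zeros for three columns. If it has rows~1 and~2 but lacks row~3, its last block has at most one zero for two columns. Hence $B'$ has all three rows.
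\end{example}

\section{Identifiability of LRSCA}

\subsection{Main identifiability results}\label{sec:main}

Let $(D,B)$ be a decomposition of $M$. Let $I_1,\dots,I_r\subseteq\{1,\dots,n\}$ be index sets, possibly overlapping, such that
\begin{equation}\label{eq:spark}
B(j,I_j)=0\quad\text{and}\quad\spark\big(M(:,I_j)\big)=r\qquad\text{for all }j.
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{CG}}]\label{thm:uniform}
If \eqref{eq:spark} holds and
\begin{equation}\label{eq:uniform}
|I_j|\ge\left\lfloor\frac{r(r-2)}{r-k}\right\rfloor+1\qquad\text{for all }j,
\end{equation}
then $(D,B)$ is essentially unique.
\end{theorem}

Let $z_j$ be the number of zeros in the first $j-1$ rows of $B(:,I_j)$. In~\cite{CG} this number is written $\sum_{i\in I_j}c_{i\to j}$, where $c_{i\to j}=|\{q<j: B(q,i)=0\}|$.

\begin{theorem}[{\cite[Theorem 2]{CG}}]\label{thm:seq}
If \eqref{eq:spark} holds and
\begin{equation}\label{eq:seq}
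|I_j|\ge\left\lfloor\frac{z_j+(r-j+1)(r-2)}{r-k}\right\rfloor+1\qquad\text{for all }j,
\end{equation}
then $(D,B)$ is essentially unique.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:uniform} and~\ref{thm:seq}]
Let $(D',B')$ be any decomposition of $M$. Since $\rank(M)=r$, the rows of $B$ and the rows of $B'$ are two bases of the row space of $M$. Call a row of $B$ \emph{missing} if no row of $B'$ is a multiple of it. If no row is missing, the two bases agree up to order and scaling, so $B'=\Pi\Sigma B$. Cancelling $B$ in $DB=D'\Pi\Sigma B$ then gives $D=D'\Pi\Sigma$, as required.

Otherwise, let row $j$ be the first missing row. By~\eqref{eq:spark}, any $r-1$ columns of $B(:,I_j)$ are independent and orthogonal to $e_j$, so only the multiples of $e_j$ are orthogonal to all of them. Each row of $B'$ is $t^TB$ for some $t$ that is not a multiple of $e_j$, and so has at most $r-2$ zeros in $I_j$. Moreover, $j-1$ of these rows are non-zero multiples of the first $j-1$ rows of $B$, and together they have $z_j$ zeros in $I_j$. As each column of $B'$ has at least $r-k$ zeros,
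\begin{equation}\label{eq:chain}
(r-k)\,|I_j|\;\le\;z\big(B'(:,I_j)\big)\;\le\;z_j+(r-j+1)(r-2)\;\le\;r(r-2).
\end{equation}
This contradicts each of \eqref{eq:uniform} and \eqref{eq:seq}.
\end{proof}

\subsection{Comparison with the original proof}\label{sec:compare}

The proof in~\cite{CG} is already elementary, and the zeros counted in~\eqref{eq:chain} are its point--hyperplane incidences. We claim no new counting principle. The simplification consists in removing two parts of that proof.
\begin{itemize}
\item \emph{The passage to hyperplanes and back.} In~\cite[Definitions 1 and 2, Lemma 2, Corollary 1]{CG}, a decomposition is turned into a covering of the data by hyperplanes. The atoms are recovered as intersections of these hyperplanes, and $B$ is recovered from the atoms. In our proof nothing has to be reconstructed, because having no missing row is the uniqueness of $B$ itself.
\item \emph{The second count.} In~\cite{CG}, one count (Lemma~3) gives Theorem~\ref{thm:uniform} and starts the induction for Theorem~\ref{thm:seq}. The inductive step reorders the competing hyperplanes and makes another count. Here the choice of the first missing row replaces the induction, the case $j=1$ is not special, and one count gives both theorems.
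\end{itemize}
Avoiding coverings also avoids a subtlety. For $k<r-1$, the equivalence in~\cite[Corollary 1]{CG} has to be read for coverings in which every point lies on at least $r-k$ hyperplanes. For instance, Theorem~\ref{thm:uniform} applies to the $3\times3$ identity matrix with $k=1$, although its columns are covered by two coordinate planes together with any third plane.

\paragraph{Tightness of the count}
For $k=r-1\ge2$, the construction in~\cite[Algorithm 1 and Lemma 1]{CG} gives two decompositions with no row in common, up to scaling, such that \eqref{eq:spark} holds with $|I_j|=r(r-2)$. The first missing row is then row~1, and every inequality in~\eqref{eq:chain} is an equality.

\subsection{Consequences}\label{sec:conseq}

\subsubsection{Partial identifiability and a simpler threshold}

The proof uses the hypotheses at a single index $j$. It therefore gives a partial identifiability result for the coefficients, a topic raised in the conclusion of~\cite{CG}.

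\begin{corollary}
If the conditions in \eqref{eq:spark} and \eqref{eq:seq} hold for $j=1,\dots,s$, then the first $s$ rows of $B$ occur, up to scaling, in every decomposition of $M$.
\end{corollary}
\begin{proof}
By~\eqref{eq:chain}, the first missing row cannot have index $j\le s$.
\end{proof}

We also recover the simplified threshold of~\cite[Corollary 2]{CG}.

\begin{corollary}\label{cor:simple}
Assume~\eqref{eq:spark}, and assume $c_{i\to j}\le r-k-1$ for all $j$ and all $i\in I_j$. If $|I_j|>(r-j+1)(r-2)$ for all $j$, then $(D,B)$ is essentially unique.
\end{corollary}
\begin{proof}
We have $z_j+(r-j+1)(r-2)<(r-k-1)|I_j|+|I_j|=(r-k)|I_j|$, which is~\eqref{eq:seq}.
\end{proof}

\begin{remark}
In~\cite{CG}, the bound on $c_{i\to j}$ is treated as a normalization and is not listed among the hypotheses of the corollary. It cannot be omitted. Take $r=3$, $k=2$ and
\[
M=B=\begin{bmatrix}1&0&0&0&0&1\\0&1&0&1&1&0\\0&0&1&1&-1&1\end{bmatrix},
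\]
with $I_1=\{2,3,4,5\}$, $I_2=\{1,3,6\}$ and $I_3=\{1,2\}$. All the other hypotheses of Corollary~\ref{cor:simple} hold. However, every column has a zero in one of the first two rows, so adding row~1 to row~3 produces a different decomposition. Theorems~\ref{thm:uniform} and~\ref{thm:seq} are not affected.
\end{remark}

\subsubsection{Stability under small noise}

Cohen and Gillis also ask for guarantees in the presence of noise. For small noise, it is enough to call a row missing when it has no approximate copy in $B'$. The resulting bound is linear in the noise, as in~\cite{GH}, and holds for the sample sizes of~\cite{CG}.

\begin{theorem}\label{thm:noise}
Under the hypotheses of Theorem~\ref{thm:uniform} or of Theorem~\ref{thm:seq}, there exist $\varepsilon_0,C>0$, depending only on $(D,B)$, with the following property. Let $D'\in\mathbb{R}^{p\times r}$, let $B'\in\mathbb{R}^{r\times n}$ have $k$-sparse columns, and suppose that $\varepsilon=\|M-D'B'\|\le\varepsilon_0$. Then, after a permutation and scaling of $(D',B')$,
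\[
\|B'-B\|\le C\varepsilon\qquad\text{and}\qquad\|D'-D\|\le C\varepsilon .
\]
\end{theorem}

\begin{proof}
All implied constants depend only on $(D,B)$. We may assume that the rows of $B$ have unit norm, since rescaling them only changes $C$. Put $M'=D'B'$ and $\sigma=\sigma_r(M)$, and take $\varepsilon_0\le\sigma/2$. Then $\sigma_r(M')\ge\sigma/2$, so the rows of $B'$ are a basis of the row space of $M'$. Scale them to unit norm. Each such row $x$ equals $w^TM'$ for some $w$ with $\|w\|\le2/\sigma$. Hence $x=t^TB+O(\varepsilon)$, where $t=D^Tw$.

Suppose that $x$ vanishes on a set $J\subseteq I_j$ of size $r-1$, so that $t^TB(:,J)=O(\varepsilon)$. By~\eqref{eq:spark}, row $j$ of $B(:,J)$ is zero and the other rows form an invertible matrix, which is one of finitely many. Thus $t=t_je_j+O(\varepsilon)$ and $x=t_jB(j,:)+O(\varepsilon)$. Taking norms gives $|t_j|=1+O(\varepsilon)$. So there is a constant $K$, depending only on $(D,B)$, such that
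\begin{equation}\label{eq:match}
\min_{\pm}\|x\pm B(j,:)\|\le K\varepsilon .
\end{equation}

Say that a row $x$ of $B'$ \emph{matches} row $j$ of $B$ whenever \eqref{eq:match} holds. Decrease $\varepsilon_0$ until $K\varepsilon_0$ is smaller than the absolute value of every non-zero entry of $B$, and smaller than $\frac12\|B(j,:)\pm B(q,:)\|$ for all $j\ne q$ and both signs. Then $x$ matches at most one row of $B$, and it can vanish only where the matched row vanishes.

Suppose that row $j$ is the first unmatched row of $B$. Then every row of $B'$ has at most $r-2$ zeros in $I_j$, and $j-1$ of these rows have at most $z_j$ zeros there in total. Hence $(r-k)|I_j|$ is at most $r(r-2)$ and at most $z_j+(r-j+1)(r-2)$, contradicting \eqref{eq:uniform} and \eqref{eq:seq} respectively.

Every row is therefore matched, and $B'=B+O(\varepsilon)$ after a permutation and sign changes. For $\varepsilon_0$ small enough, $\sigma_r(B')\ge\sigma_r(B)/2$. The identity $(D'-D)B'=(M'-M)+D(B-B')$ then gives $D'=D+O(\varepsilon)$.
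\end{proof}

\section{Conclusion and Further Work}

Both identifiability theorems of Cohen and Gillis follow from counting the zeros of a competing coefficient matrix in one block of columns, the block attached to the first missing row. The same count gives partial identifiability and stability under small noise.

Two questions are left open. First, we made no attempt to optimize the constants in Theorem~\ref{thm:noise}, and it would be useful to know how the admissible noise grows when the sets $I_j$ exceed the thresholds. Second, the proof relies on the rows of $B$ lying in the row space of $M$. This fails in general for overcomplete dictionaries, which would need a further idea.

\begin{thebibliography}{9}
\small

\bibitem{AEB} M.~Aharon, M.~Elad, and A.~M. Bruckstein, \emph{On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them}, Linear Algebra Appl., 416 (2006), pp.~48--67.

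\bibitem{CG} J.~E. Cohen and N.~Gillis, \emph{Identifiability of complete dictionary learning}, SIAM J. Math. Data Sci., 1 (2019), pp.~518--536. Statement numbers refer to arXiv:1808.08765.

\bibitem{GH} C.~J. Garfinkle and C.~J. Hillar, \emph{On the uniqueness and stability of dictionaries for sparse representation of noisy signals}, IEEE Trans. Signal Process., 67 (2019); arXiv:1606.06997.

\bibitem{GTC} P.~Georgiev, F.~Theis, and A.~Cichocki, \emph{Sparse component analysis and blind source separation of underdetermined mixtures}, IEEE Trans. Neural Netw., 16 (2005), pp.~992--996.

\bibitem{HS} C.~J. Hillar and F.~T. Sommer, \emph{When can dictionary learning uniquely recover sparse data from subsamples?}, IEEE Trans. Inform. Theory, 61 (2015); arXiv:1106.3616.

\bibitem{HH} J.~Hu and K.~Huang, \emph{Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization}, in Advances in Neural Information Processing Systems 36, 2023.

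\bibitem{OF} B.~A. Olshausen and D.~J. Field, \emph{Sparse coding with an overcomplete basis set: A strategy employed by V1?}, Vision Res., 37 (1997), pp.~3311--3325.

\bibitem{SWW} D.~A. Spielman, H.~Wang, and J.~Wright, \emph{Exact recovery of sparsely-used dictionaries}, in Proceedings of the 25th Annual Conference on Learning Theory, 2012, pp.~37.1--37.18; arXiv:1206.5882.

\bibitem{ZP} M.~Zibulevsky and B.~A. Pearlmutter, \emph{Blind source separation by sparse decomposition in a signal dictionary}, Neural Comput., 13 (2001), pp.~863--882.

\end{thebibliography}

\end{document}
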